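# A Quadratic Speedup over Monte Carlo for Random ReLU Networks of Nearly Linear Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected output of a neural network over random inputs is usually estimated by Monte Carlo, at a cost proportional to $\varepsilon^{-2}$ for accuracy $\varepsilon$. For randomly initialized networks of width $n$, Wu et al. (2026) showed that reading the weights saves a factor $n$. Their guarantee requires polynomial activations and constant depth, and leaves open both ReLU networks and growing depth. We remove both restrictions and nearly halve the exponent of $1/\varepsilon$. For ReLU networks of depth at most $n^{1-\delta}$, any inverse-polynomial $\varepsilon$ and any $\tau\in(0,1]$, we reach mean squared error $O(\varepsilon^2)$ in time $n^{O(1/(\delta\tau))}\varepsilon^{-1-\tau}$. We first construct a bounded-degree polynomial, computed by a small arithmetic circuit, whose Gaussian mean approximates that of the network. We then prove that such polynomials can be integrated almost quadratically faster than by sampling.

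## 1 Introduction

Many quantities in machine learning, such as risks and failure probabilities, are averages of a known network over a known input distribution. They are almost always computed by running the network on random inputs. This treats the network as a black box, and it is natural to ask how much can be gained by using its weights.

Wu et al. [1] formulated a basic instance of this question. One is given a multilayer perceptron $M$ with width $n$, $L$ hidden layers and independent $\mathrm N(0,2/n)$ weights. The task is to estimate $\mathbb E_xM(x)$ for $x\sim\mathrm N(0,I_n)$, with mean squared error $O(\varepsilon^2)$ in each coordinate. Monte Carlo takes time $O(Ln^2/\varepsilon^2)$.

Using cumulant propagation [2], they obtained time $O(n/\varepsilon^2)$ for inverse-polynomial $\varepsilon=O(1/n)$, constant $L$ and polynomial activations. They expect this to extend to ReLU. They also conjecture that their order-$K$ algorithm, which costs $O(L^2n^K)$, has variance-normalized mean squared error $O((L/n)^K)$. Even under that conjecture, cumulant propagation falls behind sampling at high accuracy once $L$ grows like a power of $n$. The ratio $L/n$ is known to govern finite-width corrections to averages over the *weights* [3, 4], but those results do not compute the input average of a given network.

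In this paper, we show that ReLU networks of any depth $L\le n^{1-\delta}$ admit an estimator whose cost is almost linear in $1/\varepsilon$ (Theorem 2). To our knowledge, no published guarantee improves on the sampling exponent for this problem. Our depth range is the whole range in which $L/n$ is polynomially small.

The proof has two parts. The first uses the principle behind central limit theorems for random projections [5, 6, 7]: averages over the input are governed by the norms and the inner product of two independent copies. We apply it to all orders and through all layers. This lets us replace the network by a polynomial whose degree does not grow with the depth.

The second part is a general integration algorithm. It combines random trace estimation [8] and multi-index Monte Carlo [9] with depth reduction for arithmetic circuits [10, 11] and tensor network contraction [12]. Product-form estimators [13] also save time by summing over product grids, but start from a factorized integrand. We only need a small circuit of low degree. All proofs are in the appendix.

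## 2 Background

Throughout, $\delta\in(0,1)$ is fixed, $1\le L\le n^{1-\delta}$ and $m=n/L$. Asymptotic bounds hold as $n\to\infty$, uniformly in $L$ and in the layer. Implied constants may depend on $\delta$ and on fixed orders of moments, derivatives and truncations. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

We write $Z$ for a standard normal variable and $\Phi$ for its distribution function. The product $\langle\cdot,\cdot\rangle$ is bilinear, even on complex vectors. Running time counts real arithmetic operations, comparisons, coin flips, and evaluations of $\sqrt{\cdot}$, $\exp$ and $\Phi$.

### 2.1 Expected output of a random network

Let $\phi(z)=\sqrt2\max(z,0)$, and let $G^1,\dots,G^{L+1}$ be independent standard Gaussian $n\times n$ matrices. The ReLU network of [1] can be written as
$$h^0=x/\sqrt n,\qquad h^\ell=\phi(G^\ell h^{\ell-1})/\sqrt n,\qquad M(x)=\sqrt2\,G^{L+1}h^L .$$
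Set $\mu=\mathbb E_xh^L$. If $\hat\mu$ does not depend on $G^{L+1}$, each coordinate of $\sqrt2G^{L+1}\hat\mu$ has mean squared error $2\mathbb E|\hat\mu-\mu|^2$. It therefore suffices to estimate $\mu$.

Each layer multiplies $|h|^2$ by an independent average of $n$ copies of $\phi(Z)^2$. Hence, for every integer $p\ge1$,
$$\mathbb E|h^\ell|^2=1,\qquad \mathbb E|h^\ell|^{2p}\le(1+C_p/n)^{\ell+1}=O(1).\tag{1}$$
Since $M(x)=|x|M(x/|x|)$, conditioning on $x/|x|$ gives
$$\mathbb E\operatorname{Var}_xM(x)_i\ge 2\operatorname{Var}(|x|)/n\ge c/n.\tag{2}$$
So Monte Carlo needs $\Omega(1/(n\varepsilon^2))$ samples at every depth.

### 2.2 Gaussian projections and mean propagation

Random projections of a vector are close to Gaussian when its norm concentrates and two independent copies are nearly orthogonal [5, 6, 7]. The second condition requires removing the mean first (see [14]). We approximate the mean by the mean propagation recursion of [1].

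Let $\bar\phi(b)=\mathbb E\phi(b+Z)=\sqrt2\,(b\Phi(b)+\Phi'(b))$. Start from $a^0=0$ and $\sigma_0=1$, and set
$$b^\ell=\frac{G^\ell a^{\ell-1}}{\sigma_{\ell-1}},\quad a^\ell=\frac{\sigma_{\ell-1}}{\sqrt n}\,\bar\phi(b^\ell),\quad \gamma_\ell^2=\frac1n\sum_j\operatorname{Var}\phi(b_j^\ell+Z),\quad \sigma_\ell=\gamma_\ell\sigma_{\ell-1}.$$
Put $u^0=0$, and for $\ell\ge1$ put $u^\ell=a^\ell/|a^\ell|$ and $\theta_\ell=\sigma_\ell/|a^\ell|$.

The vectors $\xi^\ell=G^\ell u^{\ell-1}$, $2\le\ell\le L$, are independent standard Gaussians, and they determine all these quantities. Let $\mathcal G$ be the $\sigma$-field they generate. As in Gaussian conditioning [15], we may write
$$G^\ell=\xi^\ell(u^{\ell-1})^\top+\hat G^\ell\big(I-u^{\ell-1}(u^{\ell-1})^\top\big),$$
with independent standard Gaussian matrices $\hat G^\ell$ that are independent of $\mathcal G$. Thus, given $\mathcal G$ and the earlier layers, $G^\ell$ acts on $(u^{\ell-1})^\perp$ as a standard Gaussian matrix.

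Define $\lambda(b)=1/(1+b^2)$ and $g(b)=-\sqrt2\,b\,\bar\phi(b)\Phi(-b)$. The next result is a version of the known decay of angles in deep ReLU networks [16].

**Proposition 1.** *There is a universal constant $C_0$ such that the following event $\mathcal A\in\mathcal G$ fails with negligible probability: for all $1\le\ell\le L$,*
$$\gamma_\ell^2\ge\tfrac15,\qquad \sigma_\ell\ge n^{-C_0},\qquad |a^\ell|^2+\sigma_\ell^2\le2,$$
$$\theta_\ell\le\frac{C_0}\ell,\qquad \frac1n\sum_j\lambda(b_j^\ell)\le\frac{C_0}\ell,\qquad \frac1n\sum_jg(b_j^\ell)\le\frac{C_0\log n}{\sqrt{n\ell}}.$$

The bound involving $\lambda$ says that only $O(n/\ell)$ neurons of layer $\ell$ operate near the kink of the ReLU.

## 3 Estimating the expected output with a polynomial surrogate

We embed the network in a one-parameter family and expand in that parameter. We then integrate the resulting polynomial and bound the total error.

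### 3.1 An interpolating family of networks

Fix a layer $\ell$ and drop the index from $b^\ell,u^\ell,\gamma_\ell,\theta_\ell$. Let $\alpha_j=\bar\phi'(b_j)$ and $\lambda_j=\lambda(b_j)$. The nonlinear part of neuron $j$ is
$$\psi_j(s,z)=\phi\big((1+s)b_j+z\big)-(1+s)\bar\phi(b_j)-\alpha_jz .$$
With $\eta\sim\mathrm N(0,1+v)$, define the number $A=(n\gamma^2)^{-1}\sum_j\alpha_j^2$ and the following functions of $(s,v)$:
$$B=\frac2{n\gamma^2}\sum_j\alpha_j\mathbb E\,\partial_z\psi_j(s,\eta),\qquad Q=\frac1{n\gamma^2}\sum_j\mathbb E\,\psi_j(s,\eta)^2,$$
$$H=\frac1{\gamma\sqrt n}\sum_ju_j\mathbb E\,\psi_j(s,\eta),\qquad F=(1+v)(A+B)+Q-1 .$$
The variable $\psi_j(0,Z)$ is orthogonal to $1$ and $Z$. Hence $B,H,F$ vanish at the origin, and $A=1-Q(0,0)\in[0,1]$.

The *layer with parameter $t$* acts on triples $(y,s,v)$ with $y\perp u^{\ell-1}$. Writing $q=\langle y,y\rangle$, it returns $(y^+,s^+,v^+)$, where
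$$\begin{gathered}\zeta=G^\ell y,\qquad r_j=\frac{\alpha_j\zeta_j+t\Psi_j}{\gamma\sqrt n},\qquad e=\langle u,r\rangle,\qquad y^+=r-eu,\\ s^+=s+\theta\big(e+(1-t)H\big),\qquad v^+=F+\langle r,r\rangle-q(A+tB)-t^2Q-e^2 .\end{gathered}\tag{3}$$
When $q\le1+v$, we take fresh standard normals $Z_j$ and set
$$\Psi_j=\psi_j(s,\eta_j),\qquad \eta_j=\zeta_j+\sqrt{1+v-q}\,Z_j .\tag{4}$$
The initial state is $y^0=tx/\sqrt n$, $s_0=0$ and $v_0=\langle y^0,y^0\rangle-t^2$.

At $t=1$, the relation $q=1+v$ is preserved, so no noise is added. By homogeneity of $\phi$ and induction, we recover the network:
$$h^\ell=(1+s_\ell)a^\ell+\sigma_\ell y^\ell .\tag{5}$$
The correction terms in (3) make the linearized dynamics of $(s,v)$ independent of $t$. This will keep the order of the expansion from growing with the depth.

### 3.2 The polynomial surrogate

Fix an integer $D\ge1$. We now treat $t$ as an indeterminate with $t^{D+1}=0$. To each of the $d=n(L+1)$ input coordinates and hidden neurons, attach two variables $\omega_j,\omega_j^*$.

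Let $\kappa_{j,k}(s,z,\nu)$ be the $k$-th cumulant of $\psi_j(s,z+\sqrt{1+\nu}\,Z)$. Run (3) with $x_j$ replaced by $\omega^*_j+\omega_j/2$, and with (4) replaced by
$$\Psi_j=\lambda_j\omega_j^*+\sum_{k=1}^D\frac{\kappa_{j,k}(s,\zeta_j,v-q)}{k!}\Big(\frac{\omega_j}{\lambda_j}\Big)^{k-1}.\tag{6}$$
By induction, $y,s,v$ have no constant term in $t$. Smooth functions of them are evaluated through Taylor series at the origin.

To explain (6), let $\omega_j$ be a standard complex Gaussian and $\omega_j^*=\bar\omega_j$. For polynomials $P$ we have $\mathbb E[\bar\omega_j^kP(\omega_j)]=P^{(k)}(0)$. As formal series in $z$, it follows that
$$\mathbb E_{\omega_j}e^{z\Psi_j}=\exp\Big(\sum_{k=1}^D\kappa_{j,k}z^k/k!\Big).\tag{7}$$
So (6) reproduces the first $D$ moments of (4). Likewise, $\bar\omega_j+\omega_j/2$ has the moments of $Z$. Complex noise plays a similar role in the phase-space representations of [17].

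Writing $[t^k]$ for the coefficient of $t^k$, the surrogate is
$$f(\omega,\omega^*)=a^L+\sum_{k=1}^D[t^k]\big(s_La^L+\sigma_Ly^L\big).$$
It has real coefficients. Every $\Psi_j$ carries a factor $t$, so $f$ has degree at most $D$ in $\omega^*$ and at most $D^2$ in $\omega$.

The recursion is an arithmetic circuit of size $O(Ln^2)$ for $f$. It can be built in time $O(Ln^2)$, because the Taylor coefficients of all the Gaussian integrals involved are polynomials in $b_j,\Phi(b_j),\Phi'(b_j)$.

**Proposition 2.** *On $\mathcal A$, uniformly over $\omega,\omega^*\in[-1,1]^d$, every fixed moment of $|[t^k]y^\ell|$, $|[t^k]s_\ell|$ and $|[t^k]v_\ell|$ given $\mathcal G$ is at most $n^{o(1)}$. In particular, $\mathbb E[|f(\omega,\omega^*)|^2\mid\mathcal G]\le n^{o(1)}$.*

**Proposition 3.** *If $\omega$ is a standard complex Gaussian vector, then*
$$\mathbb E\big[\,|\mu-\mathbb E_\omega f(\omega,\bar\omega)|^2\,\mathbf 1_{\mathcal A}\big]\le n^{o(1)}m^{-(D+1)/50}.$$

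### 3.3 Fast integration of arithmetic circuits

The Gaussian mean of a polynomial is a sum of traces of multilinear forms. For a multilinear form $T$ on $(\mathbb R^d)^{2k}$ and independent uniform vectors $\chi_i\in\{-1,1\}^d$, let
$$\operatorname{Tr}T=\mathbb E\,T(\chi_1,\chi_1,\dots,\chi_k,\chi_k),\qquad V(T)^2=\mathbb E\,T(\chi_1,\chi_1,\dots,\chi_k,\chi_k)^2 .$$
Sampling reaches error $\varepsilon V(T)$ with $\varepsilon^{-2}$ evaluations. The next result improves on this for every circuit.

**Theorem 1.** *There is a universal constant $C$ with the following property. Given a circuit of size $S\ge d\ge2$ computing $T$, and $\varepsilon\in(0,1]$, a randomized algorithm estimates $\operatorname{Tr}T$ with mean squared error at most $\varepsilon^2V(T)^2$, in time $O_k(S^{C\sqrt k}/\varepsilon)$.*

The overhead is exponential only in $\sqrt k$, while the bias in Proposition 3 decays exponentially in $D$. This gap produces the speedup.

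### 3.4 Error analysis of the estimator

**Theorem 2.** *There is a universal constant $C$ such that, for all fixed $\delta\in(0,1)$ and integers $K\ge1$, the following holds. For $L\le n^{1-\delta}$ and $(L/n)^K\le\varepsilon^2\le1$, a randomized algorithm estimates every coordinate of $\mathbb E_xM(x)$ with mean squared error $O(\varepsilon^2)$, in time*
$$O\big(n^{C\sqrt K}/\varepsilon\big).$$
*The error is averaged over the weights and the algorithm's coins.*

**Corollary 1.** *Let $L\le n^{1-\delta}$. With a universal constant $C'$:*

1. *For every $\tau\in(0,1]$ and every inverse-polynomial $\varepsilon$, mean squared error $O(\varepsilon^2)$ is attained in time $O(n^{C'/(\delta\tau)}\varepsilon^{-1-\tau})$.*
2. *For every $K$, mean squared error $O((L/n)^K)\,\mathbb E\operatorname{Var}_xM(x)_i$ is attained in time $O\big((n/L)^{K/2}\,n^{C'\sqrt{K+1/\delta}}\big)$.*

For large $K$, the second statement reaches the accuracy conjectured in [1] in roughly the square root of the time $L^2n^K$ allowed there, or less.

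## 4 Conclusion

We showed that access to the weights gives an almost quadratic speedup over Monte Carlo for random ReLU networks of depth up to $n^{1-\delta}$. The integration step applies to any low-degree circuit, so other architectures would only need analogues of Propositions 2 and 3.

The result is asymptotic and its constants are large: it guarantees an improvement over sampling only once $\varepsilon\le n^{-C/\delta}$. The algorithm never runs the network on an input, but it does use random signs. We do not analyze cumulant propagation itself, so the conjecture of [1] about that particular algorithm is not decided here. Depth proportional to $n$, where our expansion has no small parameter, is left open.

## A Postponed proofs

We use Burkholder's inequality in the form $\|\sum_i\Delta_i\|_p^2\le C_p\sum_i\|\Delta_i\|_p^2$, for martingale differences and $p\ge2$. From Section A.2 on, "the past" includes $\mathcal G$.

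### A.1 Proof of Proposition 1

For $\ell=1$ we have $b^1=0$, $\gamma_1^2=1-1/\pi$ and $\theta_1^2=\pi-1$, and all the bounds hold. For $\ell\ge2$, we have $b^\ell=\xi^\ell/\theta_{\ell-1}$. Consider
$$N_\ell=\frac2n\sum_j\mathbf 1\{\xi^\ell_j>0\},\qquad N_\ell'=\frac1n\sum_j\phi(\xi_j^\ell)^2,\qquad N''_\ell=\frac{|a^\ell|^2+\sigma_\ell^2}{|a^{\ell-1}|^2+\sigma_{\ell-1}^2}.$$
Given the earlier layers, each is an average of $n$ i.i.d. variables with mean one and bounded moments. Their partial products are therefore martingales with increments $O(n^{-1/2})$ in every $L^p$. By Burkholder's and Markov's inequalities, all partial products are $1+O(m^{-1/3})$ outside a negligible event.

This gives $|a^\ell|^2+\sigma_\ell^2\le2$. It also gives $\gamma_\ell^2\ge N_\ell/4\ge1/5$, because $\operatorname{Var}\phi(b+Z)\ge\bar\phi'(b)^2\ge1/2$ for $b\ge0$.

Direct integration shows
$$\operatorname{Var}\phi(b+Z)=2\Phi(b)-\bar\phi(b)\bar\phi(-b).\tag{8}$$
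Let $g_0(b)=\operatorname{Var}\phi(b+Z)-2\cdot\mathbf 1\{b>0\}$. Each $\varphi\in\{\lambda,g,g_0\}$ satisfies $|\varphi|\le C\lambda$, and $\mathbb E\lambda(Z/\theta)\le C\theta$. Apply Bernstein's inequality conditionally, with $\theta=\theta_{\ell-1}$. Outside a negligible event,
$$\Big|\frac1n\sum_j\varphi(b_j^\ell)-\mathbb E\varphi(Z/\theta)\Big|\le C\Big(\sqrt{\frac\theta n}\log n+\frac{\log^2n}n\Big).\tag{9}$$

By (8) and symmetry, $\mathbb Eg_0(Z/\theta)=-\mathbb E[\bar\phi(Z/\theta)\bar\phi(-Z/\theta)]\le-c\theta$ for $\theta\le2$. So while $\theta_{\ell-1}\le2$, (9) and the arithmetic-geometric mean inequality give
$$\gamma_\ell^2\le N_\ell-c\theta_{\ell-1}/2+C\log^2n/n.$$
Also $|a^\ell|^2\ge N_\ell'|a^{\ell-1}|^2$, since $\bar\phi\ge\phi$. Hence
$$\theta_\ell\le\theta_{\ell-1}(1-c'\theta_{\ell-1})\,p_\ell,\qquad p_\ell=(N_\ell/N_\ell')^{1/2}(1+C\log^2n/n).$$
All the products $p_2\cdots p_\ell$ are $1+o(1)$. The numbers $z_\ell=\theta_\ell/(p_2\cdots p_\ell)$ therefore satisfy $1/z_\ell\ge1/z_{\ell-1}+c'/2$. By induction, $\theta_\ell\le2$ and $\theta_\ell\le C/\ell$.

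The bound for $\lambda$ now follows from (9). It implies $\gamma_\ell^2\ge\max(N_\ell-C/\ell,1/5)$, and so $\sigma_\ell\ge n^{-C_0}$.

Finally, let $\iota(b)=\mathbb E[b+Z\mid b+Z>0]=\bar\phi(b)/(\sqrt2\Phi(b))$. This is the mean of an exponential family with natural parameter $b$, so it is increasing. Thus
$$g(b)+g(-b)=-2b\,\Phi(b)\Phi(-b)\big(\iota(b)-\iota(-b)\big)\le0 .$$
So $\mathbb Eg(Z/\theta)\le0$, and (9) gives the remaining bound. ∎

### A.2 Estimates for the layers

**Lemma 1.** *Let $(\eta,\tilde\eta)$ be Gaussian with means $z,\tilde z$, variances $1+v,1+\tilde v$ and covariance $\rho$. For $k+l\ge1$, the function $\mathbb E[\psi_j(s,\eta)^k\psi_j(\tilde s,\tilde\eta)^l]$ is smooth when its seven parameters lie in $[-\frac14,\frac14]$. It and each of its derivatives are $O(e^{-cb_j^2})$.*

*Proof.* The identity $\phi(z)=\sqrt2z+\phi(-z)$ shows that $\psi_j$ is unchanged when $b_j$ and its second argument both change sign. So assume $b=b_j\le0$.

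Use $sb+\eta$ and $\tilde sb+\tilde\eta$ as integration variables. The parameters then occur only in polynomial factors and in a nondegenerate Gaussian density. Differentiation only produces further polynomial factors in $b$ and the integration variables.

Now expand the product. Terms containing $\bar\phi(b)$ or $\bar\phi'(b)$ carry a factor $O(e^{-b^2/2})$. The remaining term vanishes unless an integration variable exceeds $|b|$, whereas its mean is at most $(|b|+1)/4$. ∎

On $\mathcal A$, Lemma 1 and Cauchy–Schwarz give, for every derivative $\partial$ including that of order zero,
$$\partial B,\ \partial Q=O(1/\ell),\qquad \partial H=O(\ell^{-1/2}),\qquad \partial\kappa_{j,k}=O(\lambda_j^k).\tag{10}$$
Subscripts $s,v$ below denote partial derivatives at the origin.

**Lemma 2.** *On $\mathcal A$, let $c_\ell,c_\ell'=O(1/\ell)$ be complex numbers, and let*
$$J_\ell=\begin{pmatrix}1+\theta H_s&\theta H_v&0\\F_s&F_v&0\\c_\ell&c'_\ell&A\end{pmatrix}.$$
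*Every product $J_\ell J_{\ell-1}\cdots J_k$ has norm at most $n^{o(1)}$.*

*Proof.* Gaussian integration by parts gives
$$1+F(0,v)=\frac1{n\gamma^2}\sum_j\mathbb E\big(\phi(b_j+\sqrt{1+v}\,Z)-\bar\phi(b_j)\big)^2 .$$
The $j$-th expectation has derivative $2\Phi(b_j)-\sqrt2\bar\phi(b_j)\Phi'(b_j)$ at $v=0$. By (8), this equals $\operatorname{Var}\phi(b_j+Z)+g(b_j)$. Hence
$$1-C/\ell\le F_v\le1+C\log n/\sqrt{n\ell}.$$
As $\sum_{\ell\le L}\log n/\sqrt{n\ell}=o(1)$, the product of $\max(1,|F_v|)$ over all layers is $O(1)$.

Let $R=\sqrt{\log n}$, and use the norm $\max(|z_1|,|z_2|/R,|z_3|/R^2)$. By (10), $J_\ell$ has operator norm at most
$$\max(1,|F_v|)+CR\,\ell^{-3/2}+C/(R\ell).$$
The product of these bounds is $\exp(O(\sqrt{\log n}))$. ∎

### A.3 Proof of Proposition 2

Condition on $\mathcal G$, within $\mathcal A$. Call a family of variables *tame* if each $L^p$ norm is at most $n^{o(1)}$, uniformly in the layer and in $\omega,\omega^*$. We argue by induction on $k$. The coefficients of order zero vanish, and those of layer zero are bounded. Below, $Y\ge1$ is a tame variable determined by the earlier layers, which may change from line to line.

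By (6) and (10), the coefficients of $t\Psi_j$ up to order $k$ are polynomials, with coefficients $O(\lambda_j)$, in the coefficients of $\zeta_j,s,v,q$ of order less than $k$. Their $L^p$ norms given the past are thus $O(\lambda_jY)$. The pairs $(\zeta_j,\Psi_j)$ are conditionally independent over $j$.

**The vector $y$.** Let $U=|[t^k]y|^2$. Then $U^+\le|[t^k]r|^2$, which is a sum of $n$ conditionally independent terms. Its conditional mean is at most $AU+C\ell^{-1}Y(1+\sqrt U)$. Its centered conditional $L^p$ norms are $O(n^{-1/2}(U+Y))$. Expanding the $p$-th power around the mean gives
$$\mathbb E[(U^+)^p\mid\text{past}]\le(1+C/n)U^p+C\ell^{-1}Y\,(1+U^{p-1/2}).$$
Let $\bar U=1+\max_\ell\mathbb EU_\ell^p$, which is finite. Hölder's inequality and summation over the layers give $\bar U\le n^{o(1)}\bar U^{1-1/(2p)}$. So $U$ is tame.

**The scalars.** Up to order $k$, the coefficients of $e$ have conditional mean $O(\ell^{-1/2}Y)$, by Cauchy–Schwarz. Those of $\langle r,r\rangle-Aq$ have conditional mean $O(Y/\ell)$. Both have centered conditional $L^p$ norms $O(n^{-1/2}Y)$. In particular, the coefficients of $e^2$ have conditional $L^p$ norms $O(Y/\ell)$.

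By (3) and (10), $[t^k](s^+,v^+)$ is therefore the sum of three terms:

- the upper left $2\times2$ block of $J_\ell$ applied to $[t^k](s,v)$;
- a term of $L^p$ norm at most $n^{o(1)}/\ell$;
- a martingale difference of $L^p$ norm at most $n^{-1/2+o(1)}$.

Solve this linear recursion. Lemma 2 and Burkholder's inequality bound the solution in $L^p$ by $n^{o(1)}(\log n+\sqrt{L/n})$, which completes the induction. ∎

### A.4 Proof of Proposition 3

We follow two copies of the recursion, with the same weights and independent inputs and noise. A tilde marks the second copy. Set
$$\Lambda=m^{1/100},\qquad \varrho=m^{-1/4},$$
and summarize the pair by the seven coordinates
$$X=(s,v,w,\tilde s,\tilde v,\tilde w,\rho),\qquad w=(q-t^2)/\Lambda^3,\qquad \rho=\langle y,\tilde y\rangle .$$
Steps 1–3 are conditional on $\mathcal G$, within $\mathcal A$.

**Step 1: the transition operator.** First use the layers (4) with real $t,\tilde t$. Given the past, the vectors $(\zeta_j,\eta_j,\tilde\zeta_j,\tilde\eta_j)$ are independent centered Gaussians. They satisfy
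$$\operatorname{Var}\zeta_j=\operatorname{Cov}(\zeta_j,\eta_j)=q,\qquad \operatorname{Var}\eta_j=1+v,$$
and likewise for the second copy. All covariances between the copies equal $\rho$.

Eliminate the powers of $\zeta_j,\tilde\zeta_j$ by Gaussian integration by parts. This expresses $\mathbb E\,r_j^k\tilde r_j^l$ as $n^{-(k+l)/2}$ times a polynomial of degree at most $k+l$ in $(t,\tilde t,q,\tilde q,\rho)$. By Lemma 1, its coefficients are smooth functions of $(s,v,\tilde s,\tilde v,\rho)\in[-\frac14,\frac14]^5$ with bounded derivatives.

These formulas make sense for all $w,\tilde w$ and all complex $t,\tilde t$. Multiplying them over $j$ defines a linear functional $\mathsf E$ on polynomials in $(r,\tilde r)$, which extends the conditional expectation. For a polynomial $P$, put $\mathcal T_\ell P=\mathsf EP(X^+)$. This function is smooth in $X$ and polynomial in $t,\tilde t$.

The new state $X^+$ depends on $(r,\tilde r)$ through the five sums $e$, $\tilde e$, $\langle r,r\rangle$, $\langle\tilde r,\tilde r\rangle$ and $\langle r,\tilde r\rangle$. Their means are given by
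$$\mathsf Ee=tH,\qquad \mathsf E\langle r,r\rangle=q(A+tB)+t^2Q,\qquad \mathsf E\langle r,\tilde r\rangle=\rho\Big(A+\frac{tB+\tilde t\tilde B}2\Big)+t\tilde tQ^\times,$$
where $Q^\times=(n\gamma^2)^{-1}\sum_j\mathbb E[\psi_j(s,\eta_j)\psi_j(\tilde s,\tilde\eta_j)]$. The derivatives of $Q^\times$ are $O(1/\ell)$. Its value and gradient vanish at $X=0$, since $\psi_j(0,Z)$ is orthogonal to $1$ and $Z$.

Write $X^+=\bar X+\Xi$, where $\bar X$ is obtained by replacing the five sums by their means. Explicitly,
$$\begin{aligned}\bar s&=s+\theta H,& \bar w&=Aw+\Lambda^{-3}\big(tqB+t^2(Q-Q(0,0))-t^2H^2\big),\\ \bar v&=F-t^2H^2,\quad& \bar\rho&=A\rho+\tfrac12\rho(tB+\tilde t\tilde B)+t\tilde t(Q^\times-H\tilde H).\end{aligned}\tag{11}$$
Each coordinate of $\Xi$ is a polynomial of degree at most two in the centered sums, with no constant term.

Let $\mathbf J_\ell$ be the derivative of $\bar X$ at $X=0$. For $|t|,|\tilde t|\le\Lambda$, it is block diagonal, with two blocks as in Lemma 2 and the scalar block $A$.

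**Step 2: stability for complex parameters.** Fix an integer $N\ge2D$. For a function $\varphi$ with Taylor coefficients $\varphi_\beta$ at $X=0$, let
$$\|\varphi\|=\sum_{|\beta|\le N}|\varphi_\beta|\varrho^{|\beta|}.$$
This seminorm is submultiplicative. Let $\mathcal P_\ell P$ be the Taylor polynomial of degree $N$ of $\mathcal T_\ell P$. We claim that, on polynomials of degree at most $N$,
$$\|\mathcal P_k\mathcal P_{k+1}\cdots\mathcal P_\ell\|\le n^{o(1)}\qquad\text{for all }|t|,|\tilde t|\le\Lambda .\tag{12}$$

Each of $t,\tilde t,q,\tilde q,\rho$ has norm at most $2\Lambda^2$. Hence $\|\mathsf E\,r_j^k\tilde r_j^l\|=O((\Lambda^2/\sqrt n)^{k+l})$. Cumulants add over $j$, because $\mathsf E$ is a product functional. A joint cumulant of order $i\ge2$ of the five sums thus has norm
$$O\Big((\Lambda^4/\sqrt n)^i\sum_j(|u_j|+n^{-1/2})^i\Big)=O\big((\Lambda^4/\sqrt n)^i\big).$$
The coefficients of $\Xi$ have norm $O(1)$. It follows that, for $\beta\ne0$,
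$$\|\mathsf E\,\Xi^\beta\|=O\big((\Lambda^4/\sqrt n)^{\max(2,|\beta|)}\big).$$

By (10) and (11), the coordinates of $\mathbf J_\ell X$ have norm $O(\varrho)$. Those of $\bar X-\mathbf J_\ell X$ have norm $O(\Lambda^2\varrho^2/\ell)$. Set $\mathcal L_\ell P=P\circ\mathbf J_\ell$. Expanding each monomial $(\bar X+\Xi)^\beta$ and dividing by $\varrho^{|\beta|}$ gives
$$\|\mathcal P_\ell-\mathcal L_\ell\|=O\Big(\frac{\Lambda^2\varrho}\ell+\frac{\Lambda^8}{n\varrho^2}\Big),\qquad \sum_{\ell\le L}\|\mathcal P_\ell-\mathcal L_\ell\|=O(m^{-1/5}).$$
By Lemma 2, all consecutive products of the $\mathcal L_\ell$ have norm at most some $R_n=n^{o(1)}$. Expand the product in (12) according to the number of factors $\mathcal P_\ell-\mathcal L_\ell$. Its norm is at most $R_n\sum_{i\ge0}(CR_nm^{-1/5})^i\le2R_n$, which proves the claim.

Now define
$$P_L=|a^L|^2s\tilde s+\sigma_L^2\rho,\qquad P_{\ell-1}=\mathcal P_\ell P_\ell,\qquad \Gamma(t,\tilde t)=\mathbb E_{x,\tilde x}P_0(X_0)=\sum_{k,l}\Gamma_{kl}t^k\tilde t^l .$$
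The coordinates of $X_0$ have $L^p$ norms $O(\Lambda^2/\sqrt n)=O(\varrho)$. Thus (12) and Cauchy's coefficient inequality give
$$\|P_\ell\|\le n^{o(1)},\qquad |\Gamma_{kl}|\le n^{o(1)}\Lambda^{-k-l}.\tag{13}$$

**Step 3: concentration for the network.** Let both copies be the network itself, so $t=\tilde t=1$. While $|X_{\ell-1}|_\infty\le m^{-1/3}$, (10), (11) and the cumulant bound, now taken pointwise, give
$$X_\ell=\mathbf J_\ell X_{\ell-1}+O(m^{-2/3}/\ell+1/n)+\Delta_\ell .$$
Here $\Delta_\ell$ is a martingale difference with conditional $L^p$ norms $O(n^{-1/2})$.

Switch off the last two terms after the first exit from this cube. The resulting process agrees with $X$ up to and including the exit. By Lemma 2 and Burkholder's inequality, its $L^p$ norms are at most $n^{o(1)}m^{-1/2}$. Since $p$ is arbitrary,
$$\mathbb P\big(\max_\ell|X_\ell|_\infty>m^{-1/3}\mid\mathcal G\big)\ \text{ is negligible, uniformly on }\mathcal A.\tag{14}$$

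**Step 4: comparison with the surrogate.** Let each copy be either *true* or *formal*. A true copy is the network, with parameter $1$. A formal copy uses (6), with complex Gaussian $\omega$ and $\omega^*=\bar\omega$.

The state then has coordinates in $\mathbb C[t,\tilde t]/(t^{D+1},\tilde t^{D+1})$. Its constant term $X^\circ$ keeps the coordinates that involve only true copies, and is zero elsewhere. So (14) applies to $X^\circ$. Smooth functions are evaluated at $X$ by Taylor expansion at $X^\circ$, which stops at order $2D$.

For all choices of types, when $|X^\circ_{\ell-1}|_\infty\le1/4$,
$$\mathbb E[P(X_\ell)\mid\text{past}]=(\mathcal T_\ell P)(X_{\ell-1}).\tag{15}$$
Indeed, both sides are polynomial in the coefficients of the incoming formal states, so it suffices to treat real coefficients. Regard these states as polynomial curves, and substitute small real values for their parameters. The layer (4) is then well defined, and Step 1 gives (15) for it. Take Taylor coefficients at zero. After averaging over the $Z_j$, the integrands are smooth in these parameters with derivatives of polynomial growth, so differentiation commutes with the expectation over $G^\ell$. By (7), the coefficients up to order $D$ in each parameter are those produced by (6). This proves (15).

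We also need crude moment bounds. By Proposition 2 and interpolation in the boundedly many variables of each monomial, every monomial coefficient of a formal state has $L^p$ norms $n^{o(1)}$. There are $n^{O_D(1)}$ monomials. For true states, (1), (5) and Proposition 1 give polynomial bounds. Thus all coefficients of $X_\ell\mathbf 1_{\mathcal A}$ have $L^p$ norms $O(n^{C_D})$.

The function $\mathcal T_\ell P_\ell-P_{\ell-1}$ vanishes to order $N+1$ at $X=0$. By (13), the coefficients of $P_\ell$ are at most $n^{o(1)}\varrho^{-N}$. For $|t|,|\tilde t|\le1$ and $|X|_\infty\le m^{-1/3}$, the cumulant representation shows that the derivatives of order $N+1$ of $\mathcal T_\ell X^\beta$ are $O(\Lambda^{3(N+1)})$. The powers of $\Lambda$ come from $q=t^2+\Lambda^3w$.

On this region, Taylor's theorem bounds the derivatives of order at most $2D$ of $\mathcal T_\ell P_\ell-P_{\ell-1}$ by
$$n^{o(1)}\varrho^{-N}\Lambda^{3(N+1)}m^{-(N+1-2D)/3}=O(n^Dm^{-N/20}).$$
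By Cauchy's inequality, the same bound holds for their coefficients in the formal parameters.

Use this bound and (15) when $|X^\circ_{\ell-1}|_\infty\le m^{-1/3}$. The complementary event contributes negligibly, by (14), the crude moment bounds and Hölder's inequality. Telescoping over $\ell$ gives, coefficient by coefficient,
$$\mathbb E[P_L(X_L)\mathbf 1_{\mathcal A}]=\mathbb E[\Gamma(t,\tilde t)\mathbf 1_{\mathcal A}]+O(n^{C_D'}m^{-N/20}),\tag{16}$$
where the parameter of each true copy is set to $1$. The exponent $C_D'$ does not depend on $N$. Since $m\ge n^\delta$, we can fix $N$ so that the error is $O(m^{-D-1})$.

**Step 5: conclusion.** Let $\mu_k=\mathbb E_\omega[t^k](s_La^L+\sigma_Ly^L)$, which is a real vector, and note that $\mu_0=0$. Since $y^L,\tilde y^L\perp a^L$,
$$P_L(X_L)=\langle s_La^L+\sigma_Ly^L,\ \tilde s_La^L+\sigma_L\tilde y^L\rangle .$$
The copies are independent given the weights. In expectation on $\mathcal A$, and up to $O(m^{-D-1})$, (16) therefore identifies the following for $k,l\le D$:

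- $|\mu-a^L|^2$ with $\sum_{i,j}\Gamma_{ij}$;
- $\langle\mu-a^L,\mu_l\rangle$ with $\sum_i\Gamma_{il}$, and symmetrically;
- $\langle\mu_k,\mu_l\rangle$ with $\Gamma_{kl}$.

Expanding the square, all terms with an index at most $D$ cancel:
$$\mathbb E\Big[\Big|\mu-a^L-\sum_{k\le D}\mu_k\Big|^2\mathbf 1_{\mathcal A}\Big]=\sum_{i,j>D}\mathbb E[\Gamma_{ij}\mathbf 1_{\mathcal A}]+O(m^{-D-1}).$$
By (13), this is at most $n^{o(1)}\Lambda^{-2(D+1)}=n^{o(1)}m^{-(D+1)/50}$. ∎

### A.5 Proof of Theorem 1

**Step 1: reduction to product grids.** Let $J=\lceil\log_2d\rceil$, and let $\varphi$ be a quadratic form on $\mathbb R^d$. For $0\le j<J$, let $I_j\varphi$ be its average over $2^j$ fresh random sign vectors. Let $I_J\varphi$ be its sum over the $d$ basis vectors, which equals $\mathbb E\varphi(\chi)$ exactly.

Put $I_{-1}=0$ and $\Delta_j=I_j-I_{j-1}$. Then $\Delta_j$ is a signed measure with at most $\min(2^{j+1},2d)$ atoms, and
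$$\mathbb E|\Delta_j\varphi|^2\le3\cdot2^{-j}\,\mathbb E\varphi(\chi)^2 .$$

Apply independent copies of these rules to the $k$ arguments of $T(\chi_1,\chi_1,\dots,\chi_k,\chi_k)$. Let $T_{\mathbf j}$ be the result of applying $\Delta_{j_1},\dots,\Delta_{j_k}$. Telescoping, and using the last inequality one argument at a time,
$$\operatorname{Tr}T=\sum_{\mathbf j\in\{0,\dots,J\}^k}T_{\mathbf j},\qquad \mathbb ET_{\mathbf j}^2\le3^k2^{-|\mathbf j|}V(T)^2,$$
where $|\mathbf j|=\sum_ij_i$.

The estimator keeps the terms with $2^{|\mathbf j|/2}\le3^{k/2}(J+1)^k/\varepsilon$. By the triangle inequality, its $L^2$ error is at most $\varepsilon V(T)$. Each retained term is a sum with product weights over a grid, whose sides $N_i\le2d$ satisfy
$$\Big(\prod_iN_i\Big)^{1/2}=O_k\big((J+1)^k/\varepsilon\big).\tag{17}$$
It remains to evaluate such a sum in time close to the square root of the grid size.

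**Step 2: factorization of the circuit.** We use the gate quotients of [10], and assume fan-in two. For each subset of the $2k$ arguments, extract from each gate the part that is linear in each of those arguments and independent of the others. Call this subset the *type* of the part. We obtain a circuit of size $O_k(S)$ in which sums combine equal types and products combine disjoint types.

Let $b=\lceil\sqrt k\rceil$. Every gate $h$ whose type has more than $2b$ elements can be written as
$$h=\sum_\nu[h:\nu]\,\nu,$$
where $\nu$ ranges over gates whose type has size in $(b,2b]$. The quotients are defined inductively:

- For $h=h_1+h_2$, set $[h:\nu]=[h_1:\nu]+[h_2:\nu]$.
- For $h=h_1h_2$, let $h_1$ have the larger type. If that type has more than $2b$ elements, set $[h:\nu]=[h_1:\nu]h_2$. Otherwise set $[h:\nu]=\mathbf 1\{\nu=h_1\}h_2$.

Each nonzero $[T:\nu]$ is multilinear in the arguments not used by $\nu$, and has a circuit at most a constant factor larger. Repeat the decomposition on these quotients, at most $2k/b$ times.

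This expresses $T$, constructively, as a sum of $O_k(S^{2k/b})$ products. In each product the factors partition the arguments. Each factor has at most $2b$ arguments and a circuit of size $O_k(S)$.

**Step 3: summing one product.** Form a multigraph whose vertices are the factors. If the two occurrences of $\chi_i$ lie in different factors, join them by an edge of weight $\log N_i$. The total weight $W$ is at most $\log\prod_iN_i$. Every weighted degree is at most $\Omega=2b\log(2d)$.

We claim that the vertices can be ordered so that every prefix has boundary weight at most $W/2+\Omega$. Put the vertices of degree zero first, and assume $W>0$. Let $U$ be the total degree of the remaining vertices, and $E$ the weight of the edges among them. We maintain
$$E\ge(U-\Omega)_+^2/(4W),\tag{18}$$
which holds initially because $E=W$ and $U=2W$.

By averaging, some remaining vertex, of degree $c>0$, has weight at most $2Ec/U$ to the other remaining vertices. Put it next. Then $U$ becomes $U-c$, and the new value of $E$ is at least $E(1-2c/U)$.

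Let $z=U-\Omega$. If $z<c$, then (18) is trivial after this step. Otherwise $c\le\min(z,\Omega)\le2z\Omega/(z+\Omega)$. This rearranges to $z^2(1-2c/U)\ge(z-c)^2$, so (18) persists. The boundary weight is
$$U-2E\le\Omega+z_+-z_+^2/(2W)\le\Omega+W/2,$$
which proves the claim.

Multiply the factors in this order. Sum out each grid index, with its weights, as soon as both of its occurrences have been used. The intermediate tables have at most $e^{W/2+\Omega}$ entries. Including a factor costs $O_k(Se^\Omega)$ per entry. One product is thus summed in time
$$O_k\Big(S(2d)^{4b}\prod_iN_i^{1/2}\Big).$$
Multiply by the numbers of products and grids, and use (17) together with $(J+1)^{2k}=O_k(S)$. The total is $O_k(S^{C\sqrt k}/\varepsilon)$. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

Take $D=50K$. The algorithm runs mean propagation and tests $\mathcal A$. If the test fails, it returns $\hat\mu=0$. By (1), Proposition 1 and Cauchy–Schwarz, this case contributes negligible error.

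On $\mathcal A$, it builds the circuit for $f$. For each coordinate $f_i$, let $T_{i,k}(z_1,z_1',\dots,z_k,z_k')$ be the multilinear part of $f_i(\sum_lz_l,\sum_lz_l')$. Splitting gates by type gives it a circuit of size $O(n^3)$. Since $\mathbb E\,\omega_j^k\bar\omega_j^l=k!\,\mathbf 1\{k=l\}$ and $f$ has degree at most $D$ in $\omega^*$,
$$\mathbb E_\omega f_i(\omega,\bar\omega)=\sum_{k=0}^D\frac1{k!}\Big(\sum_j\partial_{\omega_j}\partial_{\omega^*_j}\Big)^kf_i(0,0)=f_i(0,0)+\sum_{k=1}^D\frac{\operatorname{Tr}T_{i,k}}{k!}.$$

By polynomial interpolation, $T_{i,k}(\chi_1,\chi_1,\dots,\chi_k,\chi_k)$ is a fixed linear combination of $O(1)$ values $f_i(\sum_lc_l\chi_l,\sum_lc_l'\chi_l)$ with $|c_l|,|c_l'|\le1/k$. These points lie in the unit cube and are independent of the weights. Proposition 2 therefore gives $\mathbb E[V(T_{i,k})^2\mathbf 1_{\mathcal A}]\le n^{o(1)}$.

Estimate each trace by Theorem 1 with accuracy $\varepsilon/n$. The squared integration error, summed over coordinates, has expectation $O(\varepsilon^2)$. The squared bias is $O(m^{-K})=O(\varepsilon^2)$ by Proposition 3. The running time is $O(n^{C\sqrt K}/\varepsilon)$, which proves Theorem 2.

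For the first part of Corollary 1, write $\varepsilon=n^{-a}$ with $a$ bounded, and take $K=\lfloor2a/\delta\rfloor+1$. Then
$$C\sqrt K\le\tau a+\frac{C^2}{2\delta\tau}+C .$$
For the second part, apply Theorem 2 with $\varepsilon^2=m^{-K}/n$ and order $K+\lceil1/\delta\rceil$, and use (2). ∎
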